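# ADAPTIVE CONTROL OF CONSTRAINED MARKOV CHAINS: THE CRITICAL MEMORY OF A COST CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite Markov chain with unknown transition probabilities is to be controlled subject to constraints. For several additive asymptotic costs, an adaptive controller is known to do as well as an informed one. We ask how far this extends when the cost at time $N$ is an arbitrary bounded function of the path on a window $[N,N+\ell_N]$.

For regular chains, and under a constraint qualification, adaptation is free in all such problems if and only if $\ell_N=o(N)$.

For windows $[N,RN]$ we find a sharp threshold $R^*$ for reproducing the optimal stationary policy of the average cost problem, when its linear program is nondegenerate. A single adaptive policy reproduces the law of the whole window, asymptotically in total variation, for every finite $R\le R^*$. Every policy fails to do so for $R>R^*$, at almost every value of the transition probabilities. With one active constraint, $R^*$ is the asymptotic variance of the constrained cost under randomization, divided by its asymptotic variance under time sharing.

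## 1. INTRODUCTION

A basic aim of adaptive control is to attain, without knowing the model, the cost that could be attained by knowing it. When this is possible we say that adaptation is *free*. Mandl [14] obtained results of this kind for the average cost, and Schäl [15] for an asymptotic form of the discounted cost. Altman and Shwartz treated constrained problems, first for the expected average cost [1] and then for four asymptotic criteria together [2]. They showed that each of these four costs depends only on the limit of an *asymptotically stationary* policy, so that the transient caused by learning does not matter.

This suggests that adaptation might be free for every criterion that ignores finite initial segments of the path. We show that it is not, and we locate the boundary. What matters is the length of path that the criterion examines at one time.

(i) If the window at time $N$ has length $o(N)$, adaptation is free for arbitrary bounded objectives and constraints, subject to regularity of the chain and a constraint qualification. The costs need not be additive or time homogeneous, and an optimal stationary policy need not exist. No other sequence of window lengths has this property.

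(ii) At nondegenerate parameters, the optimal stationary policy of the constrained average cost problem can be reproduced on the much longer windows $[N,RN]$, up to and including an explicit ratio $R^*>1$. One policy does this for all criteria at once.

(iii) Beyond $R^*$ there is, near each parameter, a single additional constraint that the informed optimal policy satisfies and that every adaptive policy violates at almost every parameter.

The threshold is caused by the constraints. Without them the optimal policy is generically deterministic and locally constant in the parameter, and $R^*=\infty$. Active constraints require randomization, with probabilities that vary with the parameter. The actions of an informed controller then carry information about the parameter, and an adaptive controller cannot display more information than it has collected.

Attaining the resulting bound requires a new policy. When $R^*<\infty$, certainty equivalence fails for every $R>1$ (see the Appendix), because it repeats nearly the same estimation error throughout the window. We instead let many learners take turns. Each uses only its own past observations and controls at most one block of any window. A learner fixes the action frequencies of its block in advance and plays the actions in random order. Its estimation error then takes the place of the sampling fluctuation of the informed policy.

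Later work has sharpened the additive theory in other directions. Exact logarithmic regret is known for unconstrained chains [6,8]. For constrained chains there are bounds on regret and violation [16,18] and guarantees for the last iterate [17]. These results concern additive costs and do not determine the law of a long window. Covert control [19] does consider the law of the path, but asks how far a controller can deviate undetected from a given policy.

Several ideas are borrowed. The distinction between short and infinite windows parallels that between weak and strong merging of opinions [5,11], and our tail event is in the spirit of tests of experts [7]. Section 3 uses a relative entropy form of the simulation lemma [12]. Generating an approximate sufficient statistic and then sampling conditionally on it is a device of sample amplification [3,4]. There it is applied once, to a given independent sample. Here the data are produced in closed loop, and one causal policy must serve all overlapping windows. The lower bounds adapt Le Cam's Bayesian argument against superefficiency [13].

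Section 2 states the results. Section 3 treats sublinear windows, and Section 4 computes $R^*$. Section 5 constructs the policy that attains it. Section 6 proves the impossibility results.

### The model

The state space $\mathbf X$ and the action space $\mathbf A$ are finite, each with at least two elements. A *kernel* $P=\{P_{xay}\}$ gives the probability of moving from $x$ to $y$ under action $a$. Its rows are denoted $P_{xa}$. Write $Z_t=(X_t,A_t)$ and $\mathcal F_t=\sigma(Z_0,\dots,Z_{t-1},X_t)$. The initial state is fixed and arbitrary.

A *policy* $u$ specifies the conditional law $u_t$ of $A_t$ given $\mathcal F_t$. With $P$ it determines a law $\mathbb P^u_P$, with expectation $E^u_P$. An informed controller may choose a different policy for each $P$, whereas an adaptive controller uses one policy for all $P$. A stationary policy is written $g(a|x)$, and $\alpha$ is the one that chooses actions uniformly. As in [2, Lemma 7.1], $u$ is *asymptotically stationary* (AS) at $P$, with limit $g$, if $u_t-g(\cdot|X_t)\to0$ almost surely.

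We describe policies by means of controllers with private random variables. Let $p_t$ be the law of $A_t$ given $\mathcal F_t$ and the private variables drawn so far. Then $u_t=E[p_t\mid\mathcal F_t]$ is a policy that induces the same law of the path. It does not depend on $P$, since the transition probabilities cancel in Bayes' formula. If $p_t-g(\cdot|X_t)\to0$ a.s., then $u$ is AS. Indeed, $E[W_t\mid\mathcal F_t]\to0$ a.s. whenever $W_t\to0$ a.s. and boundedly [5, Theorem 2].

A chain is *regular* if it is irreducible and aperiodic. We use two assumptions on a kernel.

**A0:** The chain is regular under $\alpha$.

**A1:** The chain is regular under every stationary deterministic policy.

A1 is the standing assumption of [2]. It implies regularity under all stationary policies, and in particular A0.

A *face* is the set of kernels with a given pattern of zero entries. It is a product of open simplices. "Almost every $P$" means outside a set that is Lebesgue null in each face. The *empirical kernel* of a sample consists of its observed transition frequencies, with unobserved rows fixed arbitrarily. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

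## 2. PROBLEM FORMULATION

Fix nonnegative integers $\ell_N$. A *criterion with windows* $\ell_N$ is a sequence $F=\{F_N\}$, where $F_N$ is any function of $(Z_N,\dots,Z_{N+\ell_N})$ with values in $[0,1]$. Its cost is
$$C_F(P,u)=\limsup_{N\to\infty}E^u_PF_N .$$
The criterion has *ratio* $R$ if $N+\ell_N=\lfloor RN\rfloor$. Given criteria $F^0,\dots,F^K$ and levels $V_k$, the *window problem* is

**(WP)** Minimize $C_{F^0}(P,u)$ subject to $C_{F^k}(P,u)\le V_k$, $k=1,\dots,K$.

Let $C^*(P)$ be the infimum. Our constraint qualification is the following.

**A2:** WP is feasible at $P$, and $C^*(P)$ is also the infimum of the cost over the policies $v$ that satisfy $E^v_PF^k_N\le V_k+O(1/N)$ for $k=1,\dots,K$.

A2 holds when there are no constraints. It holds when some policy satisfies all constraints strictly, as one sees by choosing that policy with a small probability at time $0$.

Under A1, it also holds for every feasible asymptotic discounted problem of [2]. That problem is a WP after the discounted sums are rescaled and truncated at $\lceil\sqrt N\rceil$ terms. It has an optimal stationary policy [2, Theorem 4.7], under which the expectations converge faster than $1/N$.

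For linear windows we consider a family of stationary policies $g(P)$, $P\in\mathcal O$.

**A3:** $\mathcal O$ is a relatively open set of kernels satisfying A1. Each $P\in\mathcal O$ has a neighborhood on which the support $S=\{(x,a):g(a|x)>0\}$ is constant, and on which $g$ is the restriction of a smooth function of the rows indexed by $S$.

The main example is the solution of the constrained average cost problem with one-step costs $c,d^1,\dots,d^K$. It is given by $g(a|x)=z_{xa}/\sum_bz_{xb}$, where $z$ solves the following program [2, Theorem 5.1].

**(LP)** Minimize $c\cdot z$ over probability vectors $z$ on $\mathbf X\times\mathbf A$, subject to
$$\sum_az_{ya}=\sum_{x,a}z_{xa}P_{xay}\quad(y\in\mathbf X),\qquad d^k\cdot z\le V_k\quad(1\le k\le K).$$

Call $P$ *nondegenerate* if it satisfies A1, LP has a unique solution, and that solution has $|\mathbf X|+m$ positive entries, where $m$ is the number of active inequality constraints $d^k\cdot z\le V_k$. Lemma 4.2 shows that A3 holds on the set of nondegenerate kernels, and that nondegeneracy is generic.

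Assume A3 and fix $P\in\mathcal O$. Let $\pi$ be the invariant law under $g=g(P)$, and let $z_{xa}=\pi_xg(a|x)$. Choose at each state a reference action $a_x$ with $(x,a_x)\in S$. Identify a policy supported in $S$ with the vector of its other $m=|S|-|\mathbf X|$ probabilities.

Let $G$ be the block diagonal $m\times m$ matrix whose block at $x$ has entries
$$\frac{g(a|x)1\{a=b\}-g(a|x)g(b|x)}{\pi_x}. \tag{2.1}$$
It is positive definite. Let $\Gamma_{xa}$ be the covariance matrix of $\partial g/\partial P_{xay}$ when $y$ has law $P_{xa}$. This does not depend on the smooth extension of $g$. Put
$$H=\sum_{(x,a)\in S}\frac{\Gamma_{xa}}{z_{xa}},\qquad R^*(P)=\sup\{R:(R-1)H\preceq G\}. \tag{2.2}$$
Over $n$ steps under $g$, the conditional action frequencies have asymptotic covariance $G/n$. The value of $g$ at the empirical rows has asymptotic covariance $H/n$. We always have $R^*>1$, and $R^*=\infty$ exactly when $H=0$, which includes the case $m=0$.

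Finally, let $\Delta_N(P,u,R)$ be the total variation distance between the laws of $(Z_t)_{N\le t\le RN}$ under $\mathbb P^u_P$ and under $\mathbb P^{g(P)}_P$.

**Theorem 2.1:** *(i) If $\ell_N=o(N)$, then every WP has a single policy that is feasible and attains $C^*(P)$ at every $P$ satisfying A0 and A2.*

*(ii) If $\limsup\ell_N/N>0$, there are an unconstrained WP, a nonempty open set $\mathcal U$ of positive kernels and $\epsilon>0$ such that every policy has cost at least $C^*(P)+\epsilon$ at almost every $P\in\mathcal U$.*

**Proof:** See Theorems 3.2 and 6.2. ■

**Theorem 2.2:** *Assume A3.*

*(i) There is a policy $u^*$ which, at every $P\in\mathcal O$, is AS with limit $g(P)$ and satisfies $\Delta_N(P,u^*,R)\to0$ for every finite $R\in(1,R^*(P)]$. Hence $C_F(P,u^*)=C_F(P,g(P))$ for every criterion $F$ of such a ratio.*

*(ii) Let $P_0\in\mathcal O$ and $R^*(P_0)<R<\infty$. There are a neighborhood $\mathcal U$ of $P_0$, a criterion $F$ of ratio $R$, a level $V_F$ and $\epsilon>0$ such that $C_F(P,g(P))\le V_F$ for all $P\in\mathcal U$, while every policy $u$ satisfies*
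$$C_F(P,u)\ge V_F+\epsilon\quad\text{for almost every }P\in\mathcal U .$$

*(iii) For every policy $u$ and almost every $P\in\mathcal O$, we have $\limsup_N\Delta_N(P,u,R)>0$ for all $R>R^*(P)$.*

**Proof:** Parts (i) and (ii) are Theorems 5.4 and 6.3. For (iii), apply (ii) with rational $R$, cover $\{P:R^*(P)<R\}$ by countably many of the neighborhoods, and note that $\Delta_N$ is nondecreasing in $R$. ■

"Almost every" cannot be replaced by "every", since the fixed policy $g(P_0)$ succeeds at $P_0$.

**Theorem 2.3:** *Let $g$ be given by LP and let $P$ be nondegenerate. Consider the vector of cumulative costs of the active constraints. Let $\Sigma$ be its asymptotic covariance under $g(P)$, and let $\Sigma_{\rm ts}$ be its asymptotic covariance under deterministic time sharing with the same frequencies (Section 4.2). Then*
$$R^*(P)=\sup\{R:\ R\,\Sigma_{\rm ts}\preceq\Sigma\}.$$

**Proof:** See Theorem 4.3. ■

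**Theorem 2.4:** *Assume A3. There is a tail event $\mathcal E$ of the sequence $(Z_t)$ such that $\mathbb P^{g(P)}_P(\mathcal E)=1$ for every $P\in\mathcal O$ with $R^*(P)<\infty$, while every policy $u$ has $\mathbb P^u_P(\mathcal E)=0$ for almost every $P$.*

**Proof:** See Theorem 6.4. ■

## 3. SUBLINEAR WINDOWS

Let $\ell_N=o(N)$. Choose positive integers $k_r,n_r,b_r$ such that
$$k_r\ge r+\max_{N<2^{r+2}}\ell_N,\qquad \frac{k_r}{n_r}\to0,\qquad \frac{n_r}{b_r}\to0,\qquad \frac{b_r}{2^r}\to0 .$$
Put $\epsilon_r=(n_r/b_r)^{1/4}+1/r$.

**Algorithm 3.1:** Draw independent integers $\tau_r$, uniform on $[2^r,2^{r+1})$. Use $\alpha$ before $\tau_1$. Epoch $r$ begins at $\tau_r$ and is cut off at $\tau_{r+1}$.

Use $\alpha$ in the first $b_r$ steps of the epoch, and let $\bar P$ be the empirical kernel of these steps. Divide the rest of the epoch into blocks of $n_r$ steps. For a block beginning at time $s$, let
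$$I=\{N:\ N\ge s+k_r,\ N+\ell_N<s+n_r\}.$$
Among policies for this block, starting from the current state, use one that minimizes $\max_{N\in I}E_{\bar P}F^0_N$ subject to
$$E_{\bar P}F^k_N\le V_k+2\epsilon_r\qquad(N\in I,\ 1\le k\le K).$$
If $I$ is empty or this finite horizon problem is infeasible, use $\alpha$.

**Theorem 3.2:** *Under A0 and A2, the policy of Algorithm 3.1 is feasible and optimal for WP.*

**Proof:** Condition on the times $\tau_r$. By A0, the entries of $\bar P-P$ are $O(b_r^{-1/2})$ in probability, uniformly in the state at $\tau_r$. Observed rows of $\bar P$ are absolutely continuous with respect to those of $P$. Bounding relative entropy by the $\chi^2$ divergence, we obtain
$$n_r\max_{x,a}\mathrm{KL}(\bar P_{xa}\,\|\,P_{xa})\le\epsilon_r^2 \tag{3.1}$$
with probability tending to one. Assume (3.1). By the chain rule and Pinsker's inequality, the laws of a block under $\bar P$ and under $P$ are within $\epsilon_r$ in total variation, for every block policy.

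Let $v$ be a policy as in A2, and construct a comparison policy for the block as follows. Simulate privately an independent copy of the process under $(P,v)$, starting at time $0$. Use $\alpha$ from time $s$ until the real and simulated states coincide. From then on, continue $v$ from the simulated history, using the real transitions. This policy depends on $P$, but it serves only as a competitor in the minimization.

Some power of the transition matrix under $\alpha$ is positive. Hence the states have met by time $s+k_r$ except with probability $O(e^{-ck_r})$, for some $c>0$. For large $r$ and all $N\in I$, the comparison policy therefore satisfies
$$E_PF^k_N\le V_k+\epsilon_r\quad(k\ge1),\qquad E_PF^0_N\le\sup_{N'\ge2^r}E^v_PF^0_{N'}+\epsilon_r .$$
It is thus feasible in the block problem. Consequently the policy actually chosen satisfies the same inequalities with $3\epsilon_r$ in place of $\epsilon_r$, conditionally on the past at time $s$.

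Now fix a large $N\in[2^r,2^{r+1})$. Then $N$ belongs to the set $I$ of some block, and its window is not cut off, unless one of the following occurs for some $i\in\{r-1,r,r+1\}$:

- $\tau_i\in[N-b_i,N+k_i]$;
- $N-\tau_i-b_i$ is within $k_i$ of a multiple of $n_i$.

These events have probability $O(b_i/2^i+k_i/n_i)$, which tends to zero. Since the criteria are bounded, the algorithm is feasible and its cost is at most $C_{F^0}(P,v)$. Take the infimum over $v$. ■

## 4. STATIONARY POLICIES: THE CRITICAL RATIO

### 4.1 Frequencies

Let $P$ satisfy A1. Let $w$ be a stationary policy with invariant state-action law $z^w$, and let $\varphi$ be a function on $\mathbf X\times\mathbf A$. Write $Ph(x,a)=\sum_yP_{xay}h(y)$. Poisson's equation provides $h$ and $q$ with
$$q=\varphi-z^w\cdot\varphi+Ph,\qquad h(x)=\sum_aw(a|x)q(x,a).$$
By continuity and compactness they can be bounded uniformly in $w$. Along any path,
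$$\varphi(Z_t)-z^w\cdot\varphi=[q(Z_t)-h(X_t)]+[h(X_{t+1})-Ph(Z_t)]+[h(X_t)-h(X_{t+1})]. \tag{4.1}$$

**Lemma 4.1:** *Under A1 there is $C=C(P)$ with the following property. For every controller, every stationary $w$ and every interval $I$ of $n$ steps, conditionally on the past at the start of $I$, with probability at least $1-C\exp(-n^{1/3}/C)$ all pairs $(x,a)$ satisfy*
$$\Big|\frac1n\sum_{t\in I}1\{Z_t=(x,a)\}-z^w_{xa}\Big|\le Cn^{-1/3}+\frac Cn\sum_{t\in I}\|p_t-w(\cdot|X_t)\|_1 .$$

**Proof:** Let $\varphi$ be the indicator of $(x,a)$ and sum (4.1). The first bracket has conditional mean $O(\|p_t-w(\cdot|X_t)\|_1)$. The second has conditional mean zero, and the third telescopes. Apply the Azuma–Hoeffding inequality with deviation $n^{2/3}$. ■

### 4.2 The linear program

**Lemma 4.2:** *A3 holds for the solution of LP on the set of nondegenerate kernels. For fixed $d^1,\dots,d^K$ and almost every $(c,V)$, almost every kernel that satisfies A1 and makes LP feasible is nondegenerate.*

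**Proof:** Delete one redundant balance equation and add slack variables. This gives $|\mathbf X|+K$ equations. At a nondegenerate kernel the optimal vertex has exactly this many positive variables, so their columns form a basis. Uniqueness then forces every nonbasic reduced cost to be strictly positive. These strict inequalities persist under small changes of $P$, as does A1. The basis matrix involves only the rows in $S$, so the solution is locally a rational function of these rows.

For the second claim fix $P$. Nonuniqueness confines $c$ to finitely many hyperplanes. The support $S$ of a feasible vertex contains an action at every state. Hence the vectors supported in $S$ that satisfy balance and normalization form an affine space of dimension $|S|-|\mathbf X|$. A vertex has at least this many active constraints, and having more confines $V$ to finitely many hyperplanes. Apply Fubini's theorem. ■

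A *deterministic time sharing* policy for $g$ follows a fixed sequence of actions at each state $x$, such that the first $n$ terms contain each $a$ exactly $ng(a|x)+O(1)$ times. This is a special case of the action time sharing of [2].

Let $d\in\mathbb R^m$ be the vector of one-step costs of the active constraints, and in this subsection let $V$ denote their levels. The *asymptotic covariance* is the covariance of the normal limit of $n^{-1/2}\sum_{t<n}(d(Z_t)-V)$.

**Theorem 4.3:** *At a nondegenerate kernel there is an invertible matrix $B$ such that*
$$BHB^\top=\Sigma_{\rm ts},\qquad BGB^\top=\Sigma-\Sigma_{\rm ts}.$$
*Hence $(R-1)H\preceq G$ if and only if $R\,\Sigma_{\rm ts}\preceq\Sigma$.*

**Proof:** Use (4.1) with $w=g$ and $\varphi=d$. Under $g$, the first two brackets are orthogonal martingale differences. Under time sharing, the partial sums of the first bracket are bounded. This is also true when $\varphi$ is an indicator, so the state-action frequencies under time sharing tend to $z$. The martingale central limit theorem [9] gives
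$$\Sigma_{\rm ts}=\sum_{x,a}z_{xa}\operatorname{Cov}_{P_{xa}}(h),\qquad \Sigma-\Sigma_{\rm ts}=\sum_x\pi_x\operatorname{Cov}_{g(\cdot|x)}\big(q(x,\cdot)\big).$$

Let $w$ be supported in $S$, let $Q$ be near $P$, and let $z',\pi'$ be the invariant laws for $(Q,w)$. Averaging the same identity in that stationary chain yields
$$z'\cdot d-V=\sum_{x,a}\pi'_x\,[w(a|x)-g(a|x)]\,q(x,a)+\sum_{x,a,y}z'_{xa}\,[Q_{xay}-P_{xay}]\,h(y). \tag{4.2}$$
Let $B$ be the Jacobian of the left side with respect to $w$ at $(P,g)$. By (4.2) its columns are $\pi_x[q(x,a)-q(x,a_x)]$, so $BGB^\top=\Sigma-\Sigma_{\rm ts}$.

The matrix $B$ is invertible. Indeed, $w\mapsto z^w$ has a smooth inverse. By the basis property, $z\mapsto z\cdot d$ is injective on the affine space used in Lemma 4.2.

Finally take $w=g(Q)$, so that the left side of (4.2) vanishes. Differentiation shows that $B\,\partial g/\partial P_{xay}+z_{xa}h(y)$ is constant in $y$ on the support of $P_{xa}$. Therefore $B\Gamma_{xa}B^\top=z_{xa}^2\operatorname{Cov}_{P_{xa}}(h)$, which gives $BHB^\top=\Sigma_{\rm ts}$. ■

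**Example 4.4:** Let $\mathbf X=\mathbf A=\{0,1\}$. State $1$ means that a request is present, and action $1$ means that service is offered. Take $c(x,a)=-xa$ and $d(x,a)=a$. Consider the kernel with $P_{xa1}=\theta$ for all $x,a$, where $0<V<\theta<1$.

This kernel is nondegenerate, with $g(1|1)=V/\theta$ and $g(1|0)=0$. One may take $h(x)=xV/\theta$. Then $\Sigma=V(1-V)$ and $\Sigma_{\rm ts}=V^2(1-\theta)/\theta$, so
$$R^*=\frac{\theta(1-V)}{V(1-\theta)} .$$
For $\theta=1/2$ and $V=1/4$ the critical window is $[N,3N]$.

## 5. ESTIMATION AND CONTROL UP TO THE CRITICAL RATIO

Assume A3. The following calculation motivates the construction. Cut time into geometrically growing blocks, with about $L$ blocks in a window of ratio $R$, and assign them cyclically to $L$ learners. A learner that begins a block of length $n$ has previously controlled about
$$n/R+n/R^2+\dots=n/(R-1)$$
steps. Its estimate of $g$ therefore has covariance about $(R-1)H/n$. If $R\le R^*$, independent noise can raise this to $G/n$, the covariance of the action frequencies under the informed policy.

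### 5.1 The adaptive policy

**Algorithm 5.1:** Draw $U$ uniformly from $[0,1]$ and put $\tau_L=\lceil\exp((L+U)^2)\rceil$ for $L\ge4$. Use $\alpha$ before $\tau_4$. Epoch $L$ begins at $\tau=\tau_L$ and is cut off at $\tau_{L+1}$.

1. *Pilot.* On $[\tau,2\tau)$ use $(1-1/L)g'+\alpha/L$, where $g'$ is the policy $\bar g$ of the preceding epoch, or $\alpha$ if there is none. Let $\bar P$ be the empirical kernel of this interval. A bar marks a quantity evaluated at $\bar P$. Set
$$\bar R=\min\{R^*(\bar P),L\},\qquad \eta=\bar R^{1/(L-2)},\qquad \bar W=(1+1/L)\bar G-(\bar R-1)\bar H .$$
By (2.2), $\bar W\succeq\bar G/L$.

2. *Blocks and records.* For $j\ge0$, block $j$ is $[t_j,t_{j+1})$, where $t_j=\lceil2\tau\eta^j\rceil$. Its length is $n_j$. Its *record* consists, for each $(x,a)\in\bar S$, of the next states observed at the first $\lceil(1-1/L)n_j\bar z_{xa}\rceil$ uses of $(x,a)$ in the block.

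3. *Targets.* For $j\ge L$, compute the rows of $\hat P_j$ in $\bar S$ by pooling the records of blocks $j-L,j-2L,\dots$. Take its other rows from $\bar P$. For $j<L$ put $\hat P_j=\bar P$. Draw an independent standard normal vector $\xi_j$ and set
$$\phi_j=g(\hat P_j)+n_j^{-1/2}\,\bar W^{1/2}\xi_j . \tag{5.1}$$

4. *Actions.* At the start of block $j$, fill an urn for each state $x$ with $s_j(x)=\lceil(1+1/L)n_j\bar\pi_x\rceil$ tickets. A non-reference action $a$ with $(x,a)\in\bar S$ receives $s_j(x)\phi_j(a|x)$ tickets, rounded to the nearest integer. The reference action receives the rest. At each visit to $x$, draw the action from this urn without replacement.

The epoch *fails* if an instruction cannot be carried out. That is, an estimate lies outside $\mathcal O$, the support of $g(\hat P_j)$ is not $\bar S$, a ticket count is negative, an urn runs out, or a block ends with an incomplete record. After a failure, use $\alpha$ until the epoch ends.

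Denote the resulting policy by $u^*$.

### 5.2 The law of a window

Fix $P\in\mathcal O$ and write $g=g(P)$. Call a quantity *negligible* if it is $O(e^{-cL^2})$ for some $c>0$. Constants may depend on $P$, but not on $U$, $j$ or the history before the epoch. A polynomial in $L$ times a negligible quantity is negligible. Throughout, $L$ is large.

By Lemma 4.1, the pilot uses each pair at least $c\tau/L$ times, except with negligible probability. Hoeffding's inequality, with a union bound over the number of uses, then gives $\|\bar P-P\|\le\tau^{-1/4}$ except with negligible probability. **Until the last step of Theorem 5.4 we condition on $U$ and on a history up to $2\tau$ for which this bound holds.**

Then $\bar S=S$, and the errors in $\bar g,\bar\pi,\bar z,\bar G,\bar H$ are negligible. If $H\ne0$, then $\bar R-R^*$ is negligible. If $H=0$, then $\bar R=L$ and $(\bar R-1)\bar H$ is negligible. In both cases
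$$1+c/L\le\eta\le2,\qquad \eta^L\le L^2,\qquad n_j\ge c\tau/L . \tag{5.2}$$
Thus the epoch has $O(L^2)$ blocks, and every fixed negative power of $n_j$ is negligible. For the analysis we let the epoch run for $L$ further blocks. This does not affect the path before $\tau_{L+1}$.

Realize the transitions by independent lists. For each block and each $(x,a)$, take an i.i.d. sequence with law $P_{xa}$, and read off its terms at the successive uses of $(x,a)$ in that block. Define $\hat P_j$ and $\phi_j$ directly from the lists, using a fixed smooth extension of the map $g(\cdot)$ from a neighborhood of $P$. These variables agree with those of the algorithm as long as there has been no failure and $\hat P_j$ lies in that neighborhood. The construction has the following exact property.

**(I)** *For each $i$, the targets $\phi_i,\dots,\phi_{i+L-1}$ are independent. They are functions of $\xi_i,\dots,\xi_{i+L-1}$ and the records of blocks before $i$.*

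For $j\ge L$, each row of $\hat P_j$ in $S$ is based on at least $cn_j/L^2$ observations. So, except with negligible probability,
$$\max_{(x,a)\in S}\|(\hat P_j)_{xa}-P_{xa}\|\le n_j^{-2/5}\quad\text{for all blocks }j\ge L, \tag{5.3}$$
and all the differences $\phi_j-g$ are bounded by one negligible number.

Call an urn at $x$ of initial size $s$ *sound* while it holds at least $\sqrt s$ tickets whose proportions are within $\epsilon_L$ of $g(\cdot|x)$. Here $\epsilon_L=e^{-c_0L^2}$, with $c_0>0$ sufficiently small.

**Lemma 5.2:** *Except with negligible probability, the epoch does not fail, all urns stay sound, and each record is complete $L^2$ steps before the end of its block.*

**Proof:** Consider a block that is reached without failure and has $\phi_j-g$ negligible. Its ticket counts are positive. The last $k$ tickets to be drawn from an urn form a sample without replacement, to which Hoeffding's inequality applies [10, Section 6]. For all $k\ge\sqrt s$, their proportions are therefore within $s^{-1/6}$ of the initial ones, except with negligible probability. So an urn can cease to be sound only by falling below $\sqrt s$ tickets.

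Apply Lemma 4.1 to the modified controller that switches to $g$ as soon as some urn is unsound. Except with negligible probability, it visits $x$ at most $n_j(\pi_x+\text{negligible})$ times. This is less than $s_j(x)-\sqrt{s_j(x)}$, so the switch does not occur.

Apply the same lemma to the first $n_j-L^2$ steps of the block. Each $(x,a)\in S$ is used $n_j(z_{xa}+\text{negligible})$ times in these steps, which completes the record. Sum the exceptional probabilities over the blocks. ■

**Lemma 5.3:** *Suppose $\eta^{i+1}>L^3/2$. The joint law of the ticket counts determined by $\phi_i,\dots,\phi_{i+L-1}$ is within $O(L^{-1/2})$ in total variation of the law of independent multinomial vectors with parameters $(s_j(x),g(\cdot|x))$.*

**Proof:** We may assume $m\ge1$. Fix $j\ge i$. By (5.2), $j\ge L$ and
$$\eta^{-L\lfloor j/L\rfloor}\le\eta^{L-1-j}\le2/L .$$
Summing a geometric series, we find that the number of observations in row $(x,a)$ of $\hat P_j$ is
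$$M_{xa}=(1+O(1/L))\,\frac{n_jz_{xa}}{\eta^L-1}.$$
On the event (5.3), Taylor's formula gives
$$\sqrt{n_j}\,(g(\hat P_j)-g)=\Lambda_j+O(n_j^{-3/10}).$$
Here $\Lambda_j$ is a sum of independent centered vectors, one for each observation. The sum of their third absolute moments is $O(n_j^{3/2}\sum M_{xa}^{-2})$, which is negligible. Also
$$\operatorname{Cov}\Lambda_j=\sum_{(x,a)\in S}\frac{n_j}{M_{xa}}\,\Gamma_{xa}.$$
If $H\ne0$, then $\eta^L=\bar R+O(1/L)$, so this covariance is $(\bar R-1)H+O(1/L)$. If $H=0$, then every $\Gamma_{xa}$ vanishes and $\Lambda_j=0$. In both cases
$$C_j:=\operatorname{Cov}\Lambda_j+\bar W=G+O(1/L). \tag{5.4}$$

For a Borel set $B$, consider the function $y\mapsto\Pr(y+\bar W^{1/2}\xi_j\in B)$. Since $\bar W\succeq\bar G/L$, its derivatives of order $k\le3$ are $O(L^{k/2})$, uniformly in $B$. The bound for $k=1$ allows us to discard the Taylor remainder. The bound for $k=3$ allows us to replace the summands of $\Lambda_j$, one at a time, by normal vectors with the same covariances (Lindeberg's method). Both errors are negligible. Hence the law of $\sqrt{n_j}(\phi_j-g)$ is at negligible total variation distance from $\mathcal N(0,C_j)$.

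Let $G_j$ be the matrix (2.1) with $1/\pi_x$ replaced by $n_j/s_j(x)$. Then $G_j=G+O(1/L)$. Since $G$ is positive definite, (5.4) implies
$$\mathrm{KL}\big(\mathcal N(0,C_j)\,\|\,\mathcal N(0,G_j)\big)=O(L^{-2}).$$
Add these over the $L$ blocks, and use (I) and Pinsker's inequality. At a total variation cost $O(L^{-1/2})$, we may take the vectors $\sqrt{n_j}(\phi_j-g)$ to be independent with laws $\mathcal N(0,G_j)$.

The unrounded counts of the different urns are then independent normal vectors, each with exactly the mean and covariance of the required multinomial. For an urn of size $s$, Stirling's formula shows that the rounded normal and multinomial probabilities have ratio $1+O(s^{-1/5})$ within distance $s^{3/5}$ of the mean. Both laws give negligible mass to the complement. Summing these negligible errors over the urns proves the lemma. ■

**Theorem 5.4:** *At every $P\in\mathcal O$, the policy $u^*$ is AS with limit $g(P)$. For every finite $R\in(1,R^*(P)]$,*
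$$\Delta_N(P,u^*,R)=O\big((\log N)^{-1/4}\big).$$

**Proof:** Suppose first that
$$L^3\tau_L\le N\quad\text{and}\quad RN<\tau_{L+1}. \tag{5.5}$$

*Step 1: the window meets at most $L$ blocks.* Let $t_i\le N<t_{i+1}$. Then $N<2\tau\eta^{i+1}$, so Lemma 5.3 applies. Moreover $\eta^{L-1}=\bar R\eta\ge R$, because $\bar R\ge R$ up to a negligible error and $\eta\ge1+c/L$. This includes the critical case $R=R^*$. Hence $RN<t_{i+L}$.

*Step 2: the state at $t_i$ is nearly independent of the targets.* Condition on everything that the controller has seen or drawn by time $t_i-L^2$, and on all the vectors $\xi_j$. By Lemma 5.2, we may suppose that at that time there has been no failure, the urns are sound, and the records of all blocks before $i$ are complete. By (I), the targets $\phi_i,\dots,\phi_{i+L-1}$ are then determined.

The next $L^2$ draws change the proportions in the urns by a negligible amount. The conditional law of $X_{t_i}$ is therefore at negligible distance from the law reached after $L^2$ steps under $g$. By regularity, that law is at negligible distance from $\pi$.

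*Step 3: comparison with the stationary chain.* Given $X_{t_i}$ and the ticket counts, blocks $i,\dots,i+L-1$ are generated from fresh lists and fresh random orderings of the tickets. Applying the same random mechanism to two inputs cannot increase total variation distance. By Step 2 and Lemma 5.3, at a cost $O(L^{-1/2})$ we may replace the input by a state with law $\pi$ and independent multinomial counts.

A uniformly ordered urn with multinomial counts yields an i.i.d. sequence. With this input the process is thus exactly the stationary chain under $g$, until a failure occurs. By Lemma 4.1, failure has negligible probability. From time $t_i$ on, that stationary chain is at negligible distance from the chain under $g$ with the given initial state. So under (5.5) the conditional law of the window is within $O(L^{-1/2})$ of the informed law.

*Step 4: removal of the conditioning.* The epoch containing $N$ has index $L=\sqrt{\log N}+O(1)$. If (5.5) is violated, then $\sqrt{\log N}-U$ is within $O(L^{-1}\log L)$ of an integer. This has probability $O(L^{-1}\log L)$. Averaging over $U$ and the history up to the end of the pilot gives the stated bound.

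Finally, negligible probabilities are summable in $L$. By the Borel–Cantelli lemma, almost surely all late epochs have an accurate pilot and satisfy the conclusions of Lemma 5.2. Then $p_t-g(\cdot|X_t)\to0$, both in the pilots and in the blocks. Hence $u^*$ is AS. ■

**Remark:** When $g$ is given by LP, the AS property and [2, Theorems 4.1 and 6.4] show that $u^*$ also solves the expected average and sample average constrained problems at every nondegenerate kernel.

## 6. CRITERIA FOR WHICH ADAPTATION IS NOT FREE

The criteria of this section do not involve the unknown kernel. Each extracts a forecast from the first part of its window and scores it against the transitions in the second part.

### 6.1 A bound on forecasts

Fix $1<\theta<R$ and write $N'=\lceil\theta N\rceil$. Fix a set $S$ of state-action pairs, a smooth real function $\psi$ of the rows in $S$, and positive numbers $\underline\nu$ and $\nu_i,\nu_i'$ for $i\in S$. Let $\gamma_i(P)$ be the variance of $\partial\psi/\partial P_{iy}$ when $y$ has law $P_i$. Put
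$$\sigma^2(P)=\sum_{i\in S}\gamma_i(P)\Big(\frac1{\nu_i}+\frac1{\nu'_i}\Big),\qquad \rho(P)=(1+\sigma^2(P))^{-1/2}.$$

Let $B_N$ be the event that each $i\in S$ is used between $\underline\nu N$ and $\nu_iN$ times before time $N'$. Let $P'_N$ consist of the empirical rows obtained from the first $\lceil\nu_i'N\rceil$ uses of each $i\in S$ during $[N',\lfloor RN\rfloor)$. For an $\mathcal F_{N'}$-measurable *forecast* $T_N$, define the *score*
$$Y_N=\exp\Big(-\frac N2\big(T_N-\psi(P'_N)\big)^2\Big),$$
with $Y_N=0$ if there are too few uses to form $P'_N$.

**Lemma 6.1:** *Fix a policy $u$, forecasts $T_N$, and an infinite set $\mathcal S$ of positive integers. For almost every $P$:*

*(i) $\displaystyle\liminf_{N\in\mathcal S}E^u_P[1_{B_N}Y_N]\le\rho(P)$.*

*(ii) With $N_k=\lceil R\rceil^k$, $\ \displaystyle\limsup_n\frac1n\sum_{k\le n}1_{B_{N_k}}Y_{N_k}\le\rho(P)$, $\ \mathbb P^u_P$ almost surely.*

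**Proof:** Draw $P$ uniformly from a face, and let $E$ denote expectation under the joint law of $P$ and the path. We first show that
$$\limsup_N1_{B_N}E[Y_N\mid\mathcal F_{N'}]\le\rho(P)\quad\text{a.s.} \tag{6.1}$$

Whatever the policy, the rows of $P$ are conditionally independent given $\mathcal F_{N'}$. Each has the Dirichlet law, on the support prescribed by the face, with parameters one plus the transition counts. Given $P$ as well, the later transitions may be read from independent i.i.d. lists. Define $P'_N$ from these lists even when there are too few uses. This can only increase $Y_N$.

Fix an outcome for which $B_N$ occurs infinitely often. By the strong law, we may assume that the empirical rows $\hat P_i$ at time $N'$ converge to the realized rows $P_i$, for $i\in S$. Take any subsequence along which $B_N$ holds and the number of uses of $i$, divided by $N$, tends to some $\tilde\nu_i\in[\underline\nu,\nu_i]$.

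By the central limit theorems for Dirichlet and multinomial vectors, the conditional laws of the vectors $\sqrt N((P'_N)_i-\hat P_i)$ converge to independent centered normal laws with covariances
$$(1/\tilde\nu_i+1/\nu'_i)\,(\operatorname{diag}P_i-P_iP_i^\top).$$
Thus the conditional law of $\sqrt N(\psi(P'_N)-\psi(\hat P))$ tends to $\mathcal N(0,\tilde\sigma^2)$, where $\tilde\sigma^2\ge\sigma^2(P)$.

The functions $y\mapsto e^{-(b-y)^2/2}$ are uniformly bounded and uniformly Lipschitz, so their integrals converge uniformly in $b$. Their integrals under the limit law are at most $(1+\tilde\sigma^2)^{-1/2}$. Taking $b=\sqrt N(T_N-\psi(\hat P))$ proves (6.1).

For (i), let $\mathcal B$ be a Borel subset of the face and put $b_t=E[1\{P\in\mathcal B\}\mid\mathcal F_t]$. Then $b_t\to b_\infty$ in $L^1$. Since the actual score is a function of the path,
$$\begin{aligned}E[1\{P\in\mathcal B\}1_{B_N}Y_N]&=E[b_\infty1_{B_N}Y_N]=E[b_{N'}1_{B_N}Y_N]+o(1)\\&=E\big[1\{P\in\mathcal B\}1_{B_N}E[Y_N\mid\mathcal F_{N'}]\big]+o(1).\end{aligned}$$
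Apply Fatou's lemma on the left, and its reverse form with (6.1) on the right. This gives
$$\int_{\mathcal B}\liminf_{N\in\mathcal S}E^u_P[1_{B_N}Y_N]\,dP\le\int_{\mathcal B}\rho(P)\,dP .$$
Since $\mathcal B$ is arbitrary, (i) follows.

For (ii), note that $Y_{N_k}$ is $\mathcal F_{N_{k+1}}$-measurable. Hence the variables $1_{B_{N_k}}(Y_{N_k}-E[Y_{N_k}\mid\mathcal F_{N_k'}])$ are bounded martingale differences. Their averages tend to zero almost surely. Now use (6.1) and Fubini's theorem. ■

### 6.2 Windows that are not sublinear

**Theorem 6.2:** *The assertion of Theorem 2.1(ii) holds, with $\mathcal U$ the set of kernels whose entries all exceed $\kappa=1/(2|\mathbf X|)$.*

**Proof:** Choose $\theta\in(1,2)$ so that, with $R=2\theta-1$, we have $N+\ell_N\ge RN$ on an infinite set $\mathcal S$. Fix $x,a,y$ and take
$$S=\{(x,a)\},\qquad \psi(P)=P_{xay},\qquad \nu=2,\qquad \nu'=\underline\nu=\kappa^2(\theta-1)/2 .$$
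Let $T_N$ be the fraction of times in $[N,N')$ at which action $a$ is used. Let $B'_N\subset B_N$ be the event that $(x,a)$ is used at least $\underline\nu N$ times in that interval. The objective is $F_N=1-1_{B'_N}Y_N$ for $N\in\mathcal S$, and $F_N=0$ otherwise.

An informed controller can use $a$ at exactly those times $t$ for which $\lfloor(t+1)\psi\rfloor>\lfloor t\psi\rfloor$. Then $T_N=\psi+O(1/N)$. At each such time $t\ge1$, the state is $x$ with conditional probability greater than $\kappa$. So both parts of the window contain enough uses, with probability tending to one. Writing $\gamma=\psi(1-\psi)$, we obtain
$$C^*(P)\le1-(1+\gamma/\nu')^{-1/2}.$$
By Lemma 6.1(i), every policy has cost at least $1-(1+\gamma/\nu'+\gamma/2)^{-1/2}$ at almost every $P$. Since $\kappa^2\le\gamma\le1/4$ on $\mathcal U$, the gap is bounded away from zero. ■

### 6.3 Beyond the critical ratio

**Theorem 6.3:** *Under A3, the assertion of Theorem 2.2(ii) holds.*

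**Proof:** Choose $\theta\in(R^*(P_0),R)$. By (2.2) there is $v\in\mathbb R^m$ such that, at $P_0$,
$$v^\top Gv<(\theta-1)\,v^\top Hv . \tag{6.2}$$
Let $S$ be the support of $g(P_0)$. Let $\psi$ be a smooth function of the rows in $S$ that equals $v\cdot g$ near $P_0$. Then $v^\top Hv=\sum_i\gamma_i/z_i$ near $P_0$. Write $z^0=z(P_0)$, and for a small $\delta>0$ set
$$\nu_i=(1+\delta)^2\theta z^0_i,\qquad \nu_i'=(1-\delta)(R-\theta)z^0_i,\qquad \underline\nu=(1-\delta)(\theta-1)\min_{i\in S}z^0_i .$$
Let $f\in\mathbb R^m$ be the conditional action frequencies on $[N,N')$, and let $\tilde P$ be the empirical kernel of that interval. Use the forecast
$$T_N=\frac1\theta\,v\cdot f+\frac{\theta-1}\theta\,\psi(\tilde P).$$

*The informed score.* Let $P$ be near $P_0$ and use $g(P)$. There are enough uses to form $P'_N$, with probability tending to one. To first order, the errors of $f$, $\tilde P$ and $P'_N$ are sums of mutually orthogonal bounded martingale differences. By the martingale central limit theorem, for each value of $X_N$, the variable $\sqrt N(T_N-\psi(P'_N))$ is asymptotically centered normal with variance
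$$\sigma_0^2(P)=\frac{v^\top Gv+(\theta-1)^2\,v^\top Hv}{\theta^2(\theta-1)}+\sum_i\frac{\gamma_i}{\nu'_i}.$$
By (6.2), the first term at $P_0$ is strictly less than $v^\top Hv/\theta$. On the other hand,
$$\sigma^2(P_0)=\frac{v^\top Hv}{(1+\delta)^2\theta}+\sum_i\frac{\gamma_i}{\nu'_i}.$$
Fix $\delta$ so small that $\sigma_0^2(P_0)<\sigma^2(P_0)$. By continuity there are an open neighborhood $\mathcal U$ and numbers $0<\rho_1<\rho_0<1$ such that, on $\mathcal U$,
$$\rho(P)\le\rho_1,\qquad (1+\sigma_0^2(P))^{-1/2}\ge\rho_0,\qquad |z_i(P)/z^0_i-1|<\delta/2\quad(i\in S). \tag{6.3}$$

*Preventing extra sampling.* Let $D_N$ be the event that the frequency of some $i\in S$ on $[N,N')$ lies outside $[(1-\delta)z^0_i,(1+\delta)z^0_i]$. Choose $J$ with $\theta^{-J}<\delta\min_{i\in S}z_i^0$.

Consider the intervals $[n,\lceil\theta n\rceil)$ with $n=\lceil\theta^{-j}N\rceil$, $0\le j\le J$. They partition $[\theta^{-J}N,N')$ up to a bounded number of points. If none of the corresponding events $D_n$ occurs, the number of uses of $i$ before $N'$ is at least $\underline\nu N$ and at most
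$$(1+\delta)\theta z_i^0N+\theta^{-J}N+O(1).$$
This is at most $\nu_iN$ for large $N$. Thus, for large $N$,
$$B_N^c\subset\bigcup_{j=0}^JD_{\lceil\theta^{-j}N\rceil}. \tag{6.4}$$

*The criterion.* Put $M=2(J+1)/(\rho_0-\rho_1)$ and
$$F_N=\frac{1-Y_N+M1_{D_N}}{1+M},\qquad V_F=\frac{1-\rho_0}{1+M},\qquad \epsilon=\frac{\rho_0-\rho_1}{2(1+M)}.$$
After its first few terms are set to zero, $F$ is a criterion of ratio $R$. By (6.3) and Lemma 4.1, $C_F(P,g(P))\le V_F$ on $\mathcal U$.

Now fix $u$ and a kernel $P\in\mathcal U$ at which Lemma 6.1(i) holds, with $\mathcal S$ the set of all positive integers. If $\limsup\mathbb P^u_P(D_N)\ge1/M$, then
$$C_F(P,u)\ge1/(1+M)\ge V_F+\epsilon .$$
Otherwise (6.4) gives
$$\liminf_NE^u_PY_N\le\rho_1+\frac{J+1}M=\frac{\rho_0+\rho_1}2,$$
and again $C_F(P,u)\ge V_F+\epsilon$. ■

**Remark:** Let $g$ be given by LP, and add the constraint $C_F\le V_F$ to the average cost problem. On $\mathcal U$ the informed optimal value is unchanged, and $g(P)$ remains optimal. Yet no adaptive policy is even feasible on a subset of $\mathcal U$ of positive measure.

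### 6.4 Infinite windows

**Theorem 6.4:** *Under A3, the assertion of Theorem 2.4 holds.*

**Proof:** For $P_0$ with $R^*(P_0)<\infty$, take any finite $R>R^*(P_0)$ and the objects of the preceding proof. Let $\mathcal E_{\mathcal U}$ be the event that:

(a) only finitely many $D_N$ occur;

(b) the empirical rows in $S$ converge to the corresponding rows of a kernel in $\mathcal U$;

(c) $\limsup_n n^{-1}\sum_{k\le n}Y_{N_k}\ge\rho_0$.

Changing finitely many coordinates of the path does not affect this event, so it is a tail event.

Let $P\in\mathcal U$ and use $g(P)$. Then (a) holds almost surely by Lemma 4.1 and the Borel–Cantelli lemma, and (b) holds by the strong law. By the Markov property and the preceding proof,
$$E_P^{g(P)}[Y_{N_k}\mid\mathcal F_{N_k}]\to(1+\sigma_0^2(P))^{-1/2}\ge\rho_0 .$$
The martingale strong law now gives (c).

Next fix $u$ and any kernel $P$ at which Lemma 6.1(ii) holds. Suppose that $\mathcal E_{\mathcal U}$ has positive probability. By (a), (b) and the strong law, the rows of $P$ in $S$ are those of a kernel in $\mathcal U$. Since $\rho$ depends only on these rows, $\rho(P)\le\rho_1$. By (a) and (6.4), $B_N$ holds for all large $N$ on $\mathcal E_{\mathcal U}$. Then (c) contradicts Lemma 6.1(ii).

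Cover $\{P\in\mathcal O:R^*(P)<\infty\}$ by countably many neighborhoods $\mathcal U$, and let $\mathcal E$ be the union of their events. ■

## 7. APPENDIX

We show that substituting the current estimate into $g$ does not suffice on any linear window. Let $\hat P^t$ be the empirical kernel at time $t$.

**Proposition 7.1:** *Assume A3, and let $P\in\mathcal O$ have $H\ne0$. Suppose that, $\mathbb P^u_P$ almost surely, $\hat P^t\to P$ and $u_t=g(\hat P^t)(\cdot|X_t)+o(t^{-1/2})$. Then $\liminf_N\Delta_N(P,u,R)>0$ for every $R>1$.*

**Proof:** By Lemma 4.1, the state-action frequencies tend to $z$ almost surely. For $i\in S$ write $\dot g_i(y)=\partial g/\partial P_{iy}$, centered to have mean zero under $P_i$. Define martingales in $\mathbb R^m$ by
$$M_t=\sum_{s<t,\ Z_s\in S}\frac{\dot g_{Z_s}(X_{s+1})}{z_{Z_s}},\qquad M'_t(x,a)=\sum_{s<t,\ X_s=x}\frac{1\{A_s=a\}-u_s(a)}{\pi_x}.$$
They have bounded increments and are orthogonal. Their predictable covariations, divided by $t$, tend to $H$ and $G$. By the martingale functional central limit theorem [9], their rescalings converge to independent Brownian motions $W$ and $W'$ with these covariances.

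Taylor's formula gives $g(\hat P^t)-g=M_t/t+o(N^{-1/2})$ in probability, uniformly on $[N,RN]$. The visits to each state are asymptotically uniformly spread over this interval. Therefore the conditional action frequencies $f$ of the window satisfy
$$\sqrt N(f-g)\ \Longrightarrow\ \frac1{R-1}\Big(W'_R-W'_1+\int_1^R\frac{W_t}t\,dt\Big).$$
The limit is centered normal with covariance
$$\frac G{R-1}+\frac{2(R-1-\log R)}{(R-1)^2}\,H .$$
Under $g(P)$ the second term is absent, so the two limit laws differ. Total variation distance is lower semicontinuous under weak convergence, and the claim follows. ■
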